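# A short proof of the accuracy guarantee for schema matching on streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Jaroszewicz, Ivantysynova and Scheffer on the sampling algorithms FSM and progressive FSM. It states that, given simultaneous confidence bounds for the attribute similarities, both algorithms return an $\varepsilon$-optimal schema matching with probability at least $1-\delta$. We prove it in two paragraphs and without auxiliary lemmas. The returned matching is exactly optimal for the estimated similarities, and passing to the true similarities moves each side of every optimality inequality by at most $\varepsilon/2$. As in the original proof, progressive FSM is understood to use its level-$\delta/2$ bounds when it does not stop early. The printed pseudocode omits this step, and we show that the guarantee can fail without it.

## 1. Introduction

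Two databases can be integrated only after one knows which of their attributes describe the same thing. Finding these correspondences is the task of schema matching [9]. When documentation is poor, attributes are compared through their values. On a stream, this comparison has to be made on a sample, and the question is how much accuracy is lost.

Jaroszewicz, Ivantysynova and Scheffer [5] answer this question for two algorithms. FSM fixes its sample size in advance, whereas progressive FSM reads batches and may stop early. Both take confidence bounds that hold for all attribute pairs simultaneously and that reach width $\varepsilon$ at a known sample size. The main theorem of [5] guarantees three properties, up to an error of $\varepsilon$ and with probability at least $1-\delta$. Every attribute receives its $k$ best partners, these partners are listed in the right order, and the attributes of each schema are ranked by the similarity of their best partner.

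The proof in [5] derives an implication that transfers a comparison between two estimates to the true values. It then verifies the three properties one at a time, and finally gives a second argument for the progressive algorithm, with two termination cases.

We give a simpler proof of the same guarantee. Its starting point is that the algorithms solve the matching problem *exactly*, although for the estimated similarities. We keep the returned matching fixed and change the similarities. Since the problem is defined by inequalities between minima and maxima of similarities, all three properties survive this change for the same reason.

One point of interpretation is needed. When progressive FSM exhausts its sample, the proof in [5] reasons with the bounds at level $\delta/2$, but the pseudocode retains the estimates of the last iteration. We follow the proof. Under the other reading the theorem is false, and we give a counterexample.

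Section 2 reviews earlier work, and Section 3 states the problem. Section 4 presents the algorithms and the theorem. Section 5 compares the two proofs and discusses the last step of progressive FSM, and Section 6 concludes. The proofs are in the appendices.

## 2. Related work

Rahm and Bernstein [9] survey schema matching. The problem, algorithms and theorem considered here are those of [5], and Appendix A of that paper contains the only earlier proof of the theorem known to us. We retain two of its ingredients: the union bound, and the observation that the midpoint of an interval of width $\varepsilon$ is within $\varepsilon/2$ of all its points.

Sequential sampling with a divided error budget was used earlier in data mining [1,10]. It is also standard for selecting the best arm [2] or the best $k$ arms [6] of a bandit. Garivier, Kaufmann and Koolen [3] compare the rows of a matrix through their minima, and Kaufmann and Koolen [7] propagate confidence intervals through minima and maxima in game trees.

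The principle behind our argument is classical. Viewing an output as the exact solution of a nearby problem is backward error analysis [12]. In learning theory, a uniform error of $\varepsilon/2$ makes an empirical optimum $\varepsilon$-optimal [11, Lemma 4.2], and George and Dimitrakakis [4] reason similarly about Kemeny rankings. The fact that minima and maxima do not enlarge uniform errors is familiar from dynamic programming [8]. Our contribution is to apply these ideas to the whole matching specification at once. None of the cited results is assumed in our proofs.

## 3. Approximately optimal schema matching

Let $R$ and $S$ be two schemas, regarded as disjoint finite sets of attributes, and let $1\le k\le\min(|R|,|S|)$. A *similarity table* is a function $g:R\times S\to\mathbb R$. We write $g(s,r)=g(r,s)$, so that $g(p,q)$ is defined whenever $p$ and $q$ belong to opposite schemas. Inequalities between tables are meant entrywise. The table of true similarities, determined by the complete data, is denoted by $f$.

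A *matching* consists of an ordering of $R$, an ordering of $S$, and, for every attribute $p\in R\cup S$, a list $H_p$ of $k$ distinct attributes of the opposite schema.

**Definition 1. $\varepsilon$-Optimal Matching.** *For $\varepsilon\ge0$, a matching is $\varepsilon$-optimal for a table $g$ if, for every attribute $p$,*

$$g(p,q')\le \min_{q\in H_p}g(p,q)+\varepsilon\qquad\text{whenever } q'\notin H_p, \tag{1}$$

$$g(p,q')\le g(p,q)+\varepsilon\qquad\text{whenever } q \text{ precedes } q' \text{ in } H_p, \tag{2}$$

$$\max_q g(p',q)\le\max_q g(p,q)+\varepsilon\qquad\text{whenever } p \text{ precedes } p' \text{ in their schema.} \tag{3}$$

*Here $q$ and $q'$ belong to the schema opposite to $p$, and the maxima in (3) extend over that entire schema.*

For $g=f$, these are conditions 1–3 of [5, Definition 2]. The last two are phrased there in terms of $\varepsilon$-correct orderings, which are sequences in which no term exceeds an earlier one by more than $\varepsilon$. The *approximately optimal matching problem* asks for a matching that is $\varepsilon$-optimal for $f$ with probability at least $1-\delta$.

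## 4. Schema matching algorithms

The algorithms draw random records from both data sources and learn about $f$ through the confidence bounds of [5, Definition 3].

**Definition 2. Similarity Confidence Bounds.** *Tables $L_{\ell,\alpha}$ and $U_{\ell,\alpha}$, computed from the first $\ell$ records drawn from each source, are similarity confidence bounds if, for every fixed sample size $\ell$ and level $0<\alpha\le1$,*

$$\Pr[\,L_{\ell,\alpha}\le f\le U_{\ell,\alpha}\,]\ge1-\alpha. \tag{4}$$

We call a pair $(\ell,\alpha)$ a *checkpoint*. Its bounds are *narrow* if $U_{\ell,\alpha}-L_{\ell,\alpha}\le\varepsilon$. Let $N(\alpha)$ be the least sample size at which the level-$\alpha$ bounds are narrow for every possible sample. Each algorithm begins by computing such a number, so its existence is presupposed, as it is in [5].

Tables 1 and 2 give the algorithms. Ties are broken arbitrarily.

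**Table 1. FSM**

> 1. Draw $N(\delta)$ records from each source, and compute the bounds at checkpoint $(N(\delta),\delta)$.
> 2. Let $\hat f=(L+U)/2$, where $L$ and $U$ are the bounds computed last.
> 3. For every attribute $p$, let $H_p$ list the $k$ attributes $q$ with the largest values $\hat f(p,q)$, in nonincreasing order of these values.
> 4. Order the attributes $p$ of each schema by nonincreasing $\max_{q\in H_p}\hat f(p,q)$. Return the two orderings and the lists.

**Table 2. Progressive FSM with batch size $b$**

> 1. Let $N=N(\delta/2)$, $T=\lceil N/b\rceil$ and $\delta_t=\frac{\delta}{2t(t+1)}$.
> 2. For $t=1,\dots,T$: extend both samples to $\ell_t=\min(tb,N)$ records, and compute the bounds at checkpoint $(\ell_t,\delta_t)$. If they are narrow, go to Step 4.
> 3. Compute the bounds at checkpoint $(N,\delta/2)$.
> 4. Execute Steps 2–4 of Table 1.

Table 2 makes two details explicit. The last batch is shortened if $b$ does not divide $N$. Step 3, which draws no further records, supplies the bounds that the proof in [5] uses after $N$ records (see Section 5.2).

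The following is Theorem 1 of [5].

**Theorem 1.** *Let $R$, $S$ and $k$ be as in Section 3, let $\varepsilon>0$ and $0<\delta\le1$, and let the bounds satisfy Definition 2. Then each of FSM (Table 1) and progressive FSM (Table 2) returns, with probability at least $1-\delta$, a matching that is $\varepsilon$-optimal for $f$.*

Appendix A contains the proof.

## 5. Discussion

### 5.1. Comparison with the original proof

The original proof is already elementary, and the simplification lies in the steps that are no longer needed. Table 3 lists them, with equation numbers from [5].

**Table 3. Steps of the two proofs**

| Step | Proof in [5] | Appendix A |
|---|---|---|
| Transferring a comparison of two estimates | Implication (14), derived in (15)–(17) | Not needed |
| Selection, list order and schema order | Three separate verifications | One substitution of $f$ for $\hat f$ |
| Algorithms | Two proofs, the second with two termination cases | One proof |
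| Error probability | Union bound, (18)–(20) | The same union bound |

The substitution also avoids a small gap. For the third property, [5] compares the maxima of $f$ over the returned lists and then identifies them with the maxima over the entire schema. These can differ, because the true best partner of $p$ need not belong to $H_p$. A further argument, although an easy one, is therefore required there. We make this identification only for $\hat f$, where it is exact.

### 5.2. The last step of progressive FSM

Read literally, the pseudocode in [5] has no counterpart of Step 3 of Table 2. If the loop runs out, it sorts by the midpoints of the level-$\delta_T$ bounds, which have just failed the test for narrowness. The proof in [5] instead appeals to the level-$\delta/2$ bounds, and it reuses an implication derived for the midpoints of narrow intervals.

If the midpoints do not depend on the level, as for intervals that are symmetric about a point estimate, the two readings give the same output and Theorem 1 covers both. For general bounds, the literal reading has only a weaker guarantee.

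**Proposition 1.** *Omit Step 3 from Table 2, and let $w$ be the largest width among the intervals computed last.*

*(a) Under the assumptions of Theorem 1, the output is $w$-optimal for $f$ with probability at least $1-\delta$.*

*(b) For $\varepsilon=3/4$, every $0<\delta<1$ and every batch size $b$, there is an instance with bounds satisfying Definition 2 on which the output is never $\varepsilon$-optimal for $f$.*

Appendix B contains the proof. Theorem 1 does not depend on this proposition.

## 6. Conclusion

Given simultaneous confidence bounds, FSM and progressive FSM compute an exactly optimal matching for a table that, with probability at least $1-\delta$, is uniformly within $\varepsilon/2$ of the true one. This fact yields all three guarantees of [5] at once. For progressive FSM with general bounds, it requires the final estimates to come from the intervals that were certified to be narrow.

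## Appendix A. Proof of Theorem 1

Imagine all records drawn in advance, so that the bounds at every checkpoint of the algorithm are defined whether or not the run reaches it. The checkpoints do not depend on the sample, and their levels sum to at most $\delta$: FSM has the single level $\delta$, and for progressive FSM the sum is

$$\frac\delta2+\frac\delta2\sum_{t=1}^{T}\Big(\frac1t-\frac1{t+1}\Big)<\delta .$$

By (4) and the union bound, with probability at least $1-\delta$ the bounds at all checkpoints enclose $f$. The bounds that define $\hat f$ are narrow by construction, so on this event

$$\hat f-\frac\varepsilon2\;\le\; f\;\le\;\hat f+\frac\varepsilon2. \tag{5}$$

The sorting in Steps 3 and 4 of Table 1 makes (1)–(3) hold for $g=\hat f$ with $0$ in place of $\varepsilon$. (The list $H_p$ contains a maximizer of $\hat f(p,\cdot)$, so Step 4 sorts by $\max_q\hat f(p,q)$.) Now keep the matching fixed and replace $\hat f$ by $f$. Each side of each of these inequalities is a minimum or a maximum of one or more table entries. Taking the same minimum or maximum throughout (5) shows that it moves by at most $\varepsilon/2$. Hence (1)–(3) hold for $g=f$ with error $\varepsilon/2+\varepsilon/2=\varepsilon$. □

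## Appendix B. Proof of Proposition 1

(a) On the event of Appendix A, the bounds computed last enclose $f$ and have width at most $w$. Thus (5), and the paragraph following it, hold with $w$ in place of $\varepsilon$.

(b) Take $R=\{r\}$, $S=\{s_1,s_2\}$ and $k=1$, with the data-independent similarities $f(r,s_1)=0$ and $f(r,s_2)=1$. At checkpoint $(\ell,\alpha)$, give these two pairs the intervals

$$[0,u]\quad\text{and}\quad[1-u,1],\qquad\text{where } u=\frac{3\delta b}{8\alpha\ell}.$$

The intervals always contain the true values, so Definition 2 holds. At level $\delta/2$ their width is $3b/(4\ell)$, which gives $N=b$ and $T=1$.

The only iteration has $\ell_1=b$ and $\delta_1=\delta/4$, so $u=3/2$. The midpoints are $\hat f(r,s_1)=3/4$ and $\hat f(r,s_2)=1/4$, and the algorithm returns $H_r=(s_1)$. This violates (1), because $f(r,s_2)=1>3/4=f(r,s_1)+\varepsilon$. □
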